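# Exact asymptotics of restricted isometry constants for matrices with entries in exponential Orlicz spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a normalized $n\times N$ matrix built from independent copies of a centered random variable $\xi$ of variance one such that $\ln \mathsf P\{|\xi|>v\}\sim-(v/\sigma)^\alpha$, where $0<\alpha<2$. We find the first-order asymptotics of its upper and lower restricted isometry constants of order $K$ when $K\to\infty$, $N/K\to\infty$ and $n/(K\ln(N/K))\to\infty$. The upper constant is given by an explicit variational formula, which has a transition between a Gaussian and a heavy-tailed phase. For fixed accuracy and any $K=o(N)$, we also find the required number of rows up to a factor $1+o(1)$, at every confidence level. The upper estimates need only that $\xi$ belong to the Orlicz space associated with $\exp\{|x|^\alpha\}$.

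*2020 Mathematics Subject Classification.* 60B20, 60F10, 94A12.

*Key words and phrases.* Orlicz space, restricted isometry property, compressive sensing, sharp threshold.

## 1. Introduction

Compressive sensing recovers a sparse vector $x\in\mathbf R^N$ from $n$ linear measurements $Ax$. Let $\Sigma_K$ be the set of vectors with at most $K$ nonzero coordinates. The standard recovery guarantees [1] involve the restricted isometry constant
$$\delta_K=\max\big\{\,|\|Ax\|^2-1| : x\in\Sigma_K,\ \|x\|=1\big\},$$
where $\|\cdot\|$ is the Euclidean norm. For a random matrix, one asks how many rows ensure that $\delta_K\le\varepsilon$ with probability at least $1-e^{-t}$.

Troshki [2, Theorem 3.2] studied this question for independent symmetric entries such that $\mathsf E\exp\{|\xi/r|^\alpha\}<\infty$ for some $r>0$, where $0<\alpha\le1$. That theorem requires $n$ of order $\varepsilon^{-2}(K\ln(eN/(\varepsilon K))+t)^{4/\alpha}$. Diao, Hu, Ulyanov and Wang [3] obtain the order $\varepsilon^{-2}(K\ln(eN/K)+t)^{2/\alpha}$ for independent isotropic rows; see also [4]. Bounds linear in $K$ are due to Adamczak, Litvak, Pajor and Tomczak-Jaegermann [5] for $\alpha\ge1$, and to Guédon, Litvak, Pajor and Tomczak-Jaegermann [6] for $0<\alpha\le2$. They treat independent columns with concentrated norms and require $n$ of order $\varepsilon^{-2}K\ln^{2/\alpha}(eN/K)$. For constant $\varepsilon$ and $\alpha\geq1$, they also show that the power of the logarithm cannot be lowered. None of these results identifies the leading constant.

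Leading constants are known in light-tailed models. Cai, Jiang and Li [7] treat Gaussian matrices with fixed or slowly growing $K$. Dong, Jiang, Pham and Yao [8] treat sub-Gaussian entries with fixed $K$, and Gaussian Wigner matrices with growing $K$. They name the sub-Weibull version of one of their fixed-$K$ results as future work.

We find the leading constant for $0<\alpha<2$. Let the entries of $\sqrt nA$ be independent copies of a centered variable $\xi$ of variance one with $\ln\mathsf P\{|\xi|>v\}\sim-(v/\sigma)^\alpha$. Put $L=\ln(N/K)$ and assume that $L\to\infty$.

* If $K\to\infty$ and $n/(KL)\to\infty$, then, in probability,
$$n\delta_K\sim\Phi\big(2\sqrt{nKL},\ \sigma^2KL^{2/\alpha},\ 0\big),$$
where $\Phi$ is the explicit function (2) below (Theorem 3.3).
* If $\varepsilon\in(0,1)$ is fixed and $K\geq 1$, $t\ge0$ are arbitrary, then the threshold number of rows for confidence $1-e^{-t}$ is
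$$\frac{\sigma^2}{\varepsilon}\Big((K-1)L^{2/\alpha}+(L+t)^{2/\alpha}\Big),$$
up to a factor $1+o(1)$. If $K\to\infty$ and $t=o(KL)$, we also find the threshold when $\varepsilon\to0$ at any rate (Theorem 3.4).

The upper estimates hold for every centered $\xi$ of variance one in the Orlicz space, and symmetry is not needed. The assumptions of [2, Theorem 3.2] force $K=O(N^{1/4})$, so the condition $L\to\infty$ holds automatically there. Unlike the bounds in [2]–[6], our statements are asymptotic.

## 2. Preliminaries

Throughout, $0<\alpha<2$, $\sigma>0$, and $\xi$ has a fixed law with $\mathsf E\xi=0$ and $\mathsf E\xi^2=1$.

**Definition 2.1.** *Condition* **U** holds if $\mathsf E\exp\{|\xi/s|^\alpha\}<\infty$ for all $s>\sigma$. *Condition* **T** holds if $v^{-\alpha}\ln\mathsf P\{|\xi|>v\}\to-\sigma^{-\alpha}$ as $v\to\infty$.

Every $\xi$ in the space $S_{U_{1\alpha}}(\Omega)$ of [2] satisfies **U** with $\sigma=\inf\{r>0:\mathsf E\exp\{|\xi/r|^\alpha\}\le2\}$. Condition **T** implies **U**. It also implies that for every $\eta\in(0,1)$ there is $c>0$ such that
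$$\mathsf P\{|\xi|\ge(1-\eta)\sigma v^{1/\alpha}\}\ge c\,e^{-(1-c)v},\qquad v\ge0. \tag{1}$$
For large $v$ the prefactor can be omitted, after decreasing $c$.

Let $X=(\xi_{ij})$ be an $n\times N$ matrix of independent copies of $\xi$, with rows $R_i$ and columns $X_j$, and let $A=n^{-1/2}X$. Put
$$Q(x)=\|Xx\|^2-n\|x\|^2,\qquad \Delta^\pm=\max\{\pm Q(x):x\in\Sigma_K,\ \|x\|=1\}.$$
Then $n\delta_K=\max\{\Delta^+,\Delta^-\}$. We write $x_J$ for the vector obtained from $x$ by setting the coordinates outside $J$ to zero. The largest operator norm of a submatrix of $X$ with at most $r$ rows and at most $k$ columns is denoted by $M(r,k)$.

The parameters $n,K,t,\varepsilon$ may depend on $N$, and limits are taken as $N\to\infty$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. We set
$$L=\ln\frac NK,\qquad H=KL,\qquad g=2\sqrt{nH},\qquad w=\sigma^2KL^{2/\alpha},\qquad z=\sigma^2t^{2/\alpha}.$$
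The scale $g$ comes from Gaussian fluctuations, $w$ from the $K$ largest entries of one row, and $z$ from a single exceptional entry.

**Definition 2.2.** For nonnegative arguments, let
$$F(a,b)=\max_{0\le\theta\le1}\big\{a\theta^{1/\alpha}+b\sqrt{1-\theta}\big\},$$
$$\Phi(g,w,z)=\max_{\tau\ge0,\ 0\le q\le1}\left\{2\tau\sqrt{qz}-\tau^2+\left(\int_q^1F\big(2\tau\sqrt w,\,g\sqrt{2m}\big)^2dm\right)^{1/2}\right\}. \tag{2}$$

We use three classical facts.

**Lemma 2.1** (see [9]). *For $1\le k\le N$ and $0<\zeta<1$ there is a family of at most $(3eN/(k\zeta))^k$ unit vectors, called a $\zeta$-net of $\Sigma_k$, with the following property. For every $k$-element set $J$ and every $v\in\mathbf R^N$, some member $u$ is supported in $J$ and satisfies $\langle u,v\rangle\ge(1-\zeta)\|v_J\|$.*

**Lemma 2.2** (Bernstein's inequality, see [9]). *If $Z_i$ are independent and centered, $|Z_i|\le b$, and $\sum\mathsf EZ_i^2\le V$, then $\mathsf P\{\sum Z_i\ge v\}\le\exp\{-v^2/(2V+2bv/3)\}$ for $v>0$.*

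**Lemma 2.3** (majorization, see [10]). *Let $f$ be continuous, convex and nondecreasing on $[0,\infty)$.*

(i) *Let $\phi_1,\phi_2\geq0$ be nondecreasing on $[q,q']$. If $\int_q^v\phi_1\ge\int_q^v\phi_2$ for all $v$, with equality at $v=q'$, then $\int_q^{q'} f(\phi_1)\le\int_q^{q'} f(\phi_2)$.*

(ii) *Let $(a_j)$ and $(b_j)$ be finite nonincreasing nonnegative sequences. If each partial sum of $(a_j)$ is at most the corresponding partial sum of $(b_j)$, then $\sum f(a_j)\le\sum f(b_j)$.*

## 3. Main results

We first show that normalized linear combinations do not increase the tail parameter $\sigma$.

**Lemma 3.1.** *Assume **U** and let $s>\sigma$. There are $c,C>0$ such that*
$$\mathsf E\exp\Big\{(1+c)\Big|\frac1s\sum u_i\xi_i\Big|^\alpha\Big\}\le C \tag{3}$$
*for independent copies $\xi_i$ of $\xi$ and all finite sequences with $\sum u_i^2\le1$.*

*Proof.* Fix $s_1\in(\sigma,s)$ and $\beta\in(0,1)$. Write the sum as $S'+S''$, where $S'$ contains the terms with $|u_i|>\beta$. There are at most $\beta^{-2}$ such terms. By the Cauchy–Schwarz inequality and $\alpha<2$, we have $|S'|^\alpha\le\sum_{|u_i|>\beta}|\xi_i|^\alpha$. Hence $\mathsf P\{|S'|>v\}\le C_\beta e^{-(v/s_1)^\alpha}$.

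We claim that for every $a>0$ one can choose $\beta$ so that
$$\mathsf P\{|S''|>v\}\le Ce^{-av^\alpha/2},\qquad v\geq1. \tag{4}$$
This suffices. Indeed, split the level $v$ into $(1-\eta)v$ and $\eta v$, take $\eta$ small and then $a$ large. We obtain the tail bound $Ce^{-(v/s_2)^\alpha}$ for $S'+S''$ with some $s_2<s$, and (3) follows by integration.

To prove (4), choose $c_0>0$ with $\mathsf E\xi^2e^{c_0|\xi|^\alpha}<\infty$ and put $\lambda=av^{\alpha-1}$. We use the inequality $e^y\le1+y+y^2e^{|y|}$. All sums below run over the terms of $S''$.

Let $\alpha\le1$, and choose $\beta$ with $a\beta^\alpha\le c_0$. If $|u_i\xi_i|\le v$, then $\lambda|u_i\xi_i|\le c_0|\xi_i|^\alpha$. Since also $1+y+y^2\geq0$ for all $y$,
$$\mathsf E\,e^{\lambda u_i\xi_i}\mathbf 1\{|u_i\xi_i|\le v\}\le1+C\lambda^2u_i^2.$$
Moreover, $\sum\mathsf P\{|u_i\xi_i|>v\}\le C\sum u_i^2e^{-c_0(v/\beta)^\alpha}\le Ce^{-av^\alpha}$.

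Let $\alpha>1$, and put $\alpha'=\alpha/(\alpha-1)>2$. Young's inequality gives $\mathsf Ee^{y\xi}\le\exp\{Cy^2+C|y|^{\alpha'}\}$. Thus
$$\ln\mathsf Ee^{\lambda S''}\le C\lambda^2+Ca^{\alpha'}\beta^{\alpha'-2}v^\alpha.$$
We choose $\beta$ so that the last term is at most $av^\alpha/4$.

In both cases Markov's inequality yields
$$\mathsf P\{S''>v\}\le C\exp\{-3av^\alpha/4+Ca^2v^{2\alpha-2}\},$$
and the same bound holds for $-S''$. Since $2\alpha-2<\alpha$, this proves (4). □

The next lemma controls submatrices. Related bounds for $\alpha\ge1$ appear in [11], and the proof uses a halving recursion in the spirit of [5, 6]. We need all $\alpha<2$, together with the exact coefficient of $t^{1/\alpha}$.

**Lemma 3.2.** *Assume **U**. Let $s>\sigma$ and $\nu=1/\alpha-1/2$. For $0\le r\le n$, $1\le k\le\min\{n,N\}$ and $t\ge0$, put $p=k\ln(eN/k)+r\ln(en/r)$, the last term being zero if $r=0$. Then*
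$$\mathsf P\big\{M(r,k)>s\,t^{1/\alpha}+Ck^{-\nu}p^{1/\alpha}+C(nk)^{1/4}\big\}\le\tfrac12e^{-t},$$
*where $C$ depends only on $s$, $\alpha$ and the law of $\xi$.*

*Proof.* Since $\sqrt k\ln^{1/\alpha}(en/k)\le C(nk)^{1/4}$, we may replace $r$ by $\max\{r,k\}$. So assume $r\ge k$. Fix $s_1\in(\sigma,s)$, a small $\zeta>0$ and a large $D\ge2$. The constants below may depend on $\zeta$, but not on $D$.

Let $\ell_*$ be the least $\ell\ge0$ with $2^{-\ell}k\le D$. For $\ell\le\ell_*$ put
$$k_\ell=\lceil2^{-\ell}k\rceil,\qquad r_\ell=\lceil2^{-\ell}r\rceil,\qquad\zeta_\ell=2^{-\ell}\zeta,\qquad p_\ell=C_0(\ell+1)2^{-\ell}p.$$
Here $2^{-\ell}k\ge1$, so rounding changes these sizes by a factor of at most 2. If $C_0$ is large, the $\zeta_\ell$-nets for at most $r_\ell$ rows, and for at most $k_\ell$ columns, have at most $e^{p_\ell}$ elements.

Let $\ell<\ell_*$ and $v=s_1((3p_\ell+t)/k_{\ell+1})^{1/\alpha}$. For a fixed unit vector $u$, (3) bounds the probability that at least $k_{\ell+1}$ of the numbers $|\langle u,X_j\rangle|$ exceed $v$ by
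$$\binom N{k_{\ell+1}}C^{k_{\ell+1}}e^{-3p_\ell-t}\le e^{-2p_\ell-t},$$
again for large $C_0$. Take the union over the $\zeta_\ell$-net of $\Sigma_{r_\ell}\subset\mathbf R^n$. In the sum $\langle u,Xx\rangle=\sum_j x_j\langle u,X_j\rangle$, separate the columns with $|\langle u,X_j\rangle|>v$ from the others. Outside an event of probability $e^{-p_\ell-t}$, we get
$$(1-\zeta_\ell)M(r_\ell,k_\ell)\le M(r_\ell,k_{\ell+1})+\sqrt{k_\ell}\,v\le M(r_\ell,k_{\ell+1})+b_\ell,$$
where $b_\ell=C(2^{-\ell}k)^{-\nu}(p_\ell^{1/\alpha}+t^{1/\alpha})$. Since $r\ge k$, the same argument for the transpose gives
$$(1-\zeta_\ell)M(r_\ell,k_{\ell+1})\le M(r_{\ell+1},k_{\ell+1})+b_\ell$$
with the same exceptional probability.

At level $\ell_*$, apply (3) to $\sum u_ix_j\xi_{ij}$ and use nets for both $u$ and $x$. Outside an event of probability $e^{-p_{\ell_*}-t}$,
$$(1-\zeta)^2M(r_{\ell_*},k_{\ell_*})\le s_1(4p_{\ell_*}+t)^{1/\alpha}\le(1+\zeta)s_1t^{1/\alpha}+Cp_{\ell_*}^{1/\alpha}.$$

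As $p_\ell\ge C_02^{\ell_*-\ell}$, the exceptional probabilities add up to at most $e^{-t}/2$. Furthermore,
$$\sum_{\ell\le\ell_*}(2^{-\ell}k)^{-\nu}p_\ell^{1/\alpha}\le Ck^{-\nu}p^{1/\alpha}\sum_{\ell\geq0}2^{-\ell/2}(\ell+1)^{1/\alpha},\qquad\sum_{\ell<\ell_*}(2^{-\ell}k)^{-\nu}\le CD^{-\nu}.$$
The first estimate also gives $p_{\ell_*}^{1/\alpha}\le CD^\nu k^{-\nu}p^{1/\alpha}$. Iteration now yields
$$(1-6\zeta)M(r,k)\le\big((1+\zeta)s_1+CD^{-\nu}\big)t^{1/\alpha}+CD^\nu k^{-\nu}p^{1/\alpha}.$$
It remains to choose $\zeta$ small and then $D$ large. □

**Lemma 3.3.** (i) *The function $m\mapsto F(a,\sqrt m)^2$ is convex and nondecreasing.*

(ii) *The function $\Phi$ is continuous, nondecreasing in each argument, and homogeneous of degree one. The maximum in (2) is attained with $\tau\le2\sqrt{w+z}$, and*
$$\max\{g,w+z\}\le\Phi(g,w,z)\le g+w+z.$$

(iii) *There is $c_\alpha\in[1/2,1)$ such that $\Phi(g,w,0)=g$ if and only if $w\le c_\alpha g$.*

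*Proof.* (i) The number $F(a,b)$ is the maximum of $av+by$ over the set $\mathcal D=\{v,y\ge0:y^2\le\varphi(v^2)\}$, where $\varphi(V)=1-V^{\alpha/2}$ is convex. The tangent to $\varphi$ at $V_0\in(0,1]$ has an equation $V/P_1+Y/P_2=1$ with $P_1,P_2>0$, and it lies below the graph. Hence the quarter ellipse $v^2/P_1+y^2/P_2\le1$ lies in $\mathcal D$ and passes through $(\sqrt{V_0},\sqrt{\varphi(V_0)})$. Consequently $F(a,\sqrt m)^2=\sup_{V_0}(P_1a^2+P_2m)$, which proves (i).

(ii) We have $\max\{a,b\}\le F(a,b)\le\sqrt{a^2+b^2}$. The expression in (2) is therefore at most $2\tau\sqrt{w+z}-\tau^2+g$. It equals $g$ at $\tau=q=0$. When $w+z>0$, it is at least $w+z$ at $\tau=\sqrt{w+z}$, $q=z/(w+z)$. This gives the bounds and the restriction on $\tau$, and hence continuity. Monotonicity is clear, and homogeneity follows by rescaling $\tau$.

(iii) If $w\le1/2$, then $\Phi(1,w,0)\le\max_\tau(\sqrt{1+4\tau^2w}-\tau^2)=1$. By (i) and Jensen's inequality,
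$$\Phi(1,1,0)\ge\max_\tau\big(F(2\tau,1)-\tau^2\big)=\max_\theta\big(\theta^{2/\alpha}+\sqrt{1-\theta}\big)>1.$$
Now apply (ii). □

The following deterministic inequality is the source of formula (2). Its proof combines a fractional version of Hakimi's orientation theorem [12] with Landau's inequality for tournament scores [13].

**Lemma 3.4.** *Let $\mu_0,\dots,\mu_d\ge0$ and $\rho_1,\dots,\rho_d\ge0$ each have sum at most one. Let $\theta_1,\dots,\theta_d\in[0,1]$ and $\gamma\ge0$. Suppose that a symmetric array $(W_{ab})_{0\le a,b\le d}$ satisfies*
$$2\sum_{\substack{a<b\\ a,b\in E\cup\{0\}}}W_{ab}^2\le\sum_{a\in E}\rho_a(1-\theta_a)+\gamma\qquad\text{for all }E\subset\{1,\dots,d\}. \tag{5}$$
*Put $h=\sqrt{\mu_0z}+\sum_{a\ge1}\sqrt{\mu_a\rho_aw}\,\theta_a^{1/\alpha}$. Then*
$$h^2+g\sum_{a\ne b}\sqrt{\mu_a\mu_b}\,W_{ab}\le\Phi(g,w,z)+g\sqrt{2d\gamma}.$$

*Proof.* Put $\beta_a=\rho_a(1-\theta_a)+\gamma-2W_{0a}^2$. By (5), $2\sum_{a<b;\,a,b\in E}W_{ab}^2\le\sum_{a\in E}\beta_a$ for every $E$. Let $\lambda_1,\dots,\lambda_d\ge0$. Apply this inequality to $E=\{a:\lambda_a>v\}$ and integrate over $v>0$ to get
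$$2\sum_{1\le a<b}W_{ab}^2\min\{\lambda_a,\lambda_b\}\le\sum_a\lambda_a\beta_a.$$
The left side is the minimum of $\sum_{a\geq1}\lambda_a\sum_{b\ge1,\,b\ne a}2\pi_{ab}W_{ab}^2$ over all arrays $\pi_{ab}\in[0,1]$ with $\pi_{ab}+\pi_{ba}=1$. By separation of convex sets, some such array satisfies $\sum_{b\ge1,\,b\ne a}2\pi_{ab}W_{ab}^2\le\beta_a$ for all $a\geq1$ simultaneously.

Set $\pi_{a0}=1$, $\pi_{aa}=1/2$ and $m_a=\sum_{b=0}^d\pi_{ab}\mu_b\le1$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\sum_{a\ne b}\sqrt{\mu_a\mu_b}\,W_{ab}&=2\sum_{a\ge1}\sqrt{\mu_a}\sum_{b\ne a}\pi_{ab}\sqrt{\mu_b}\,W_{ab}\\&\le\sum_{a\geq1}\sqrt{2\mu_am_a}\sqrt{\rho_a(1-\theta_a)+\gamma}\\&\le\sum_{a\geq1}\sqrt{\mu_a\rho_a}\sqrt{2m_a(1-\theta_a)}+\sqrt{2d\gamma}.\end{aligned}$$
Take $\tau=h$, so that $h^2=2\tau h-\tau^2$. Put $q=\mu_0$ and $f(m)=F(2\tau\sqrt w,g\sqrt{2m})^2$. The quantity to be estimated is then at most
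$$2\tau\sqrt{qz}-\tau^2+\sum_{a\geq1}\sqrt{\mu_a\rho_af(m_a)}+g\sqrt{2d\gamma}.$$
The sum here is at most $(\sum_{a\geq1}\mu_af(m_a))^{1/2}$. It remains to prove that $\sum_{a\geq1}\mu_af(m_a)\le\int_q^1f$.

Relabel so that $m_1\le\dots\le m_d$, and let $q_k=\mu_0+\dots+\mu_k$. Let $\phi_1=m_a$ on $(q_{a-1},q_a]$. Since $\pi_{ab}+\pi_{ba}=1$,
$$\int_q^{q_k}\phi_1=\sum_{a=1}^k\mu_am_a\ge q(q_k-q)+\tfrac12(q_k-q)^2=\int_q^{q_k}m\,dm,$$
with equality for $k=d$. Between consecutive points $q_k$, the left side is linear in the upper limit and the right side is convex. The inequality therefore holds for every upper limit. Lemmas 2.3(i) and 3.3(i) complete the proof. □

We now discretize $\Sigma_K$. Let $\mathcal N$ consist of the vectors $x\in\Sigma_K$ with $\|x\|\le1$ whose coordinates are integer multiples of $K^{-1/2}e^{-\sqrt L}$. Let $\mathcal Y=\{x/\|x\|:x\in\mathcal N,\ x\ne0\}$. The set $\mathcal N$ is closed under the maps $x\mapsto x_J$. Rounding toward zero moves a unit vector of $\Sigma_K$ by at most $e^{-\sqrt L}$ and does not enlarge its support. Hence
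$$\Delta^\pm\le\max_{x\in\mathcal N}(\pm Q(x))+2e^{-\sqrt L}\,n\delta_K. \tag{6}$$
Put
$$\kappa=\frac n{H+t},\qquad B=\kappa^{1/8},\qquad r=\Big\lfloor\frac{H+t}{\ln^2\kappa}\Big\rfloor,\qquad\chi(v)=v\mathbf 1\{|v|\le B\}.$$
For fixed $\gamma\in(0,1)$, let $\mathcal U$ be the set of pairs $(I,u)$ in which $I$ is a set of at most $r$ rows and $u$ runs over a $\gamma$-net of the unit sphere of $\mathbf R^I$. We take $u=0$ when $I$ is empty.

**Lemma 3.5.** *Assume **U**, $L\to\infty$ and $\kappa\to\infty$.*

(i) *Uniformly in $j\le K$, at most $e^{jL+o(H)}$ vectors in $\mathcal Y$ have exactly $j$ nonzero coordinates.*

(ii) *We have $r\ln(en/r)=o(H+t)$ and $\#\mathcal U=e^{o(H+t)}$.*

(iii) *Uniformly over unit vectors $y$, the variable $Z=\chi(\langle R_1,y\rangle)$ satisfies $\mathsf EZ=o(1/\kappa)$, $\mathsf EZ^2=1-o(1/\kappa)$ and $\mathsf EZ^4\le C$.*

(iv) *For large $N$, with probability at least $1-e^{-H-t}$, every $y\in\mathcal Y$ has at most $r$ indices $i$ with $|\langle R_i,y\rangle|>B$.*

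*Proof.* There are $\binom Nj\le e^{jL+K}$ supports of size $j$. The integer vectors that represent $\mathcal N$ have $\ell_1$-norm at most $Ke^{\sqrt L}$. So each support carries at most $(4e^{1+\sqrt L})^K=e^{o(H)}$ of them, which proves (i).

Part (ii) follows from $r\ln(en/r)\le(H+t)\ln(e\kappa\ln^2\kappa)/\ln^2\kappa$. Part (iii) follows from (3).

For a fixed $y$, the probability of more than $r$ exceedances is at most
$$\binom n{r+1}\big(Ce^{-cB^\alpha}\big)^{r+1}\le\big(C\kappa\ln^2\kappa\;e^{-cB^\alpha}\big)^{r+1}\le e^{-3(H+t)}$$
for large $N$. A union bound using (i) proves (iv). □

In the next two theorems we assume that
$$K\to\infty,\qquad N/K\to\infty,\qquad n/H\to\infty,\qquad0\le t=o(H). \tag{7}$$
As in [8], the upper estimate uses an entropy constraint for every subset of the selected columns.

**Theorem 3.1.** *Assume **U** and (7), and fix $\eta>0$. For all large $N$,*
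$$\mathsf P\{n\delta_K>(1+\eta)\Phi(g,w,z)\}\le e^{-t}.$$
*Moreover, $\mathsf P\{\Delta^->(1+\eta)g\}\to0$.*

*Proof.* Replacing $\sigma$ by $s>\sigma$ multiplies $\Phi$ by at most $(s/\sigma)^2$. We may thus assume that Lemmas 3.1 and 3.2 hold with $s=\sigma$.

Fix a large integer $d$, and put $\gamma=d^{-2}$ and $k=\lceil\gamma K\rceil$. The constants $c,C$ in this proof do not depend on $d$, while the $o(\cdot)$ terms may. Define
$$\theta_j(u)=\frac{|\langle u,X_j\rangle|^\alpha}{\sigma^\alpha L},\qquad W_I(y,y')=\frac1g\sum_{i\notin I}\Big(\chi(\langle R_i,y\rangle)\,\chi(\langle R_i,y'\rangle)-\langle y,y'\rangle\Big).$$

*Step 1. Uniform estimates.* We show that, outside an event of probability $o(e^{-t})$, the following hold for all $(I,u)\in\mathcal U$.

(a) Fewer than $k$ indices $j$ satisfy $\theta_j(u)\ge1$.

(b) If $y\in\mathcal Y$ has at most $2K/d$ nonzero coordinates, then $|W_I(y,y)|\le Cd^{-1/2}$.

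(c) Let $y_0\in\mathcal Y\cup\{0\}$ and $y_1,\dots,y_{d'}\in\mathcal Y$ have disjoint supports, where $d'\le2d$. Suppose that $y_0$ has at most $\gamma K$ nonzero coordinates, and that the union $J$ of the other supports has at most $K$ elements. Then
$$T:=2\sum_{0\le a<b\le d'}W_I(y_a,y_b)^2\le\frac1K\sum_{j\in J}(1-\theta_j(u))+2\gamma.$$

By (3), statement (a) fails with probability at most
$$\#\mathcal U\binom Nk\big(Ce^{-(1+c)L}\big)^k\le e^{-c\gamma H+o(H)}.$$

Next, $B^2g=o(n)$. Lemmas 2.2 and 3.5(iii) therefore give $\mathsf P\{|W_I(y,y)|>v\}\le2e^{-cv^2H}$ for each fixed $v>0$ and large $N$. There are at most $e^{2H/d+o(H)}$ pairs $(I,y)$ in (b). With a suitable $C$, statement (b) fails with probability at most $e^{-H/d}$.

For (c), fix $(I,u)$ and the vectors $y_a$. In each row, the variables $Z_a=\chi(\langle R_i,y_a\rangle)$ are independent. If $\sum_{a<b}\Lambda_{ab}^2=1$, then $\sum_{a<b}\Lambda_{ab}Z_aZ_b$ has mean $o(1/\kappa)$, variance at most $1+o(1)$, and modulus $O(B^2)$. Apply Lemma 2.2 to the sum over $i\notin I$, and take the union over a $(1/H)$-net of vectors $\Lambda$. This net has $e^{o(H)}$ elements. Since $g^2=4nH$, we obtain
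$$\mathsf P\{T\ge v\}\le\exp\Big\{-\frac{g^2v}{4n}+o(H)\Big\}=e^{-vH+o(H)}$$
uniformly in $0\le v\le4$. Thus $\mathsf E\exp\{H\min(T,4)\}\le e^{o(H)}$.

The variables $\theta_j(u)$ depend only on the rows in $I$, so they are independent of $T$. By (3), $\mathsf E\exp\{L\sum_{j\in J}\theta_j(u)\}\le C^K=e^{o(H)}$. Markov's inequality gives
$$\mathsf P\Big\{\min(T,4)+\frac1K\sum_{j\in J}\theta_j(u)>\frac{\#J}K+2\gamma\Big\}\le e^{-L\#J-2\gamma H+o(H)}.$$
As $\#J/K+2\gamma<4$, this bounds the probability that the inequality in (c) fails. For a given $\#J$, Lemma 3.5 allows at most $e^{L\#J+\gamma H+o(H)}$ choices of all the data. So (c) fails with probability at most $e^{-\gamma H+o(H)}$.

Since $t=o(H)$, each of these failure probabilities is $o(e^{-t})$.

Put $S=g+w+z$, so that $S\le2\Phi(g,w,z)$. Lemmas 3.2 and 3.5(ii) show that
$$M(r,k)\le\sqrt z+C\sqrt{\gamma w}+o(\sqrt S) \tag{8}$$
outside an event of probability $e^{-t}/2$. From now on we assume (a)–(c), (8), and the event of Lemma 3.5(iv). For large $N$, their intersection has probability at least $1-e^{-t}$.

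*Step 2. Decomposition of a vector.* Let $x\in\mathcal N$ be nonzero, and let $I=\{i:|\langle R_i,x\rangle|>B\}$. Then $\#I\le r$. Choose $(I,u)\in\mathcal U$ with $\langle u,Xx\rangle\ge(1-\gamma)\|(Xx)_I\|$.

Let $J_0$ contain the indices in the support of $x$ with $\theta_j(u)\ge1$. By (a), $\#J_0\le\gamma K$. Sort the remaining indices of the support by the value of $\lfloor d\theta_j(u)\rfloor$, and cut the classes into pieces of size at most $\lceil K/d\rceil$. This gives nonempty sets $J_1,\dots,J_{d'}$ with $d'\le2d$. Put
$$\mu_a=\|x_{J_a}\|^2,\qquad y_a=x_{J_a}/\sqrt{\mu_a},\qquad W_{ab}=W_I(y_a,y_b),$$
with $y_0=0$ if $J_0$ is empty. For $a\ge1$ put $\rho_a=\#J_a/K$, and let $\vartheta_a$ be the common value of $\lfloor d\theta_j(u)\rfloor/d$ on $J_a$.

For all but $(2d+1)r$ rows $i\notin I$,
$$\langle R_i,x\rangle=\sum_a\sqrt{\mu_a}\,\chi(\langle R_i,y_a\rangle).$$
In the remaining rows outside $I$, both sides are $O(B)$. Since $rB^2=o(g)$, we get, uniformly in $x$,
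$$Q(x)=\|(Xx)_I\|^2+g\sum_{a,b}\sqrt{\mu_a\mu_b}\,W_{ab}+o(g). \tag{9}$$
By (b), the terms with $a=b$ contribute at most $Cd^{-1/2}g$ in absolute value.

*Step 3. Conclusion.* Applying (c) to subfamilies gives (5), with $\vartheta_a$ in place of $\theta_a$ and $2\gamma$ in place of $\gamma$. Also,
$$(1-\gamma)\|(Xx)_I\|\le\sqrt{\mu_0}\,M(r,k)+\sum_{a\ge1}\sqrt{\mu_a\rho_aw}\,(\vartheta_a+1/d)^{1/\alpha}.$$
Let $h\le\sqrt S$ be the quantity in Lemma 3.4. By (8), $\|(Xx)_I\|\le h+(Cd^{-1/2}+o(1))\sqrt S$. That lemma and (9) now give
$$Q(x)\le\Phi(g,w,z)+(Cd^{-1/2}+o(1))S.$$
On the other hand, (c) and the Cauchy–Schwarz inequality give $|\sum_{a\ne b}\sqrt{\mu_a\mu_b}\,W_{ab}|\le\sqrt{1+2\gamma}$. Hence (9) implies
$$-Q(x)\le(1+Cd^{-1/2}+o(1))\,g.$$
Taking $d$ large and using (6) proves the first assertion.

For the second, take $t=L$. Then $z=o(w)$ and $S/g=O(L^{2/\alpha})$, so the last term of (6) is $o(g)$. □

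For the lower estimates we need a converse exponential inequality. We prove it by the classical method of splitting the sum into blocks.

**Lemma 3.6.** *Assume that $\mathsf E\xi^4<\infty$, $L\to\infty$ and $n/L\to\infty$. Fix $\eta\in(0,1)$ and $b>0$. Let $Y$ consist of $n-1$ independent copies of $\xi$, and let $v\in\mathbf R^{n-1}$ satisfy*
$$\sum_iv_i^2\mathbf 1\{|v_i|\le b\}\ge(1-\eta)n. \tag{10}$$
*Then, for large $N$, uniformly in $v$ and in $y\in[0,1]$,*
$$\mathsf P\Big\{\langle v,Y\rangle\ge(1-\eta)\sqrt{2nyL},\ \ \big|\|Y\|^2-n\big|\le C\sqrt{nL}\Big\}\ge c\,e^{-(1-\eta/2)yL}.$$

*Proof.* Choose $h\geq1$ so large that the standard normal tail $p_1$ at $h$ satisfies $p_1\ge4\exp\{-(1+\eta/4)h^2/2\}$. Put $m=\lfloor2(1-3\eta/4)yL/h^2\rfloor+1$, so that $m=o(n)$.

By (10), we can select disjoint sets $G_1,\dots,G_m$ of indices with $|v_i|\le b$ such that $\|v_{G_l}\|^2\ge(1-\eta)n/m-b^2$ for each $l$. Let $G_0$ contain all remaining indices. The Berry–Esseen theorem gives
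$$\mathsf P\{\langle v_{G_l},Y\rangle\ge h\|v_{G_l}\|\}\ge p_1/2,\qquad l\ge1.$$
For a nonzero centered variable $Z$, Hölder's inequality gives $\mathsf P\{Z\ge0\}\ge(\mathsf EZ^2)^2/(4\mathsf EZ^4)$. Hence $\mathsf P\{\langle v_{G_0},Y\rangle\ge0\}\ge p_0:=1/(4\mathsf E\xi^4+12)$.

By Chebyshev's inequality, for large $C$ each of the bounds $|\sum_{i\in G_l}(Y_i^2-1)|\le C\sqrt{\#G_l}$ fails with probability at most $\min\{p_1/4,p_0/2\}$. Different groups are independent. So all these requirements hold with probability at least
$$(p_0/2)(p_1/4)^m\ge c\,e^{-(1-\eta/2)yL}.$$
On this event,
$$\langle v,Y\rangle\ge(1-o(1))h\sqrt{(1-\eta)nm}\ge(1-\eta)\sqrt{2nyL},$$
and $|\|Y\|^2-n|\le1+C\sqrt{(m+1)n}\le C\sqrt{nL}$. □

We now construct a nearly extremal vector one column at a time. Incremental selection was used by Gamarnik and Li [14] to find large submatrices of Gaussian matrices.

**Theorem 3.2.** *Assume (7), and fix $\eta\in(0,1)$. Under **T**,*
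$$\mathsf P\{\Delta^+\ge(1-\eta)\Phi(g,w,z)\}\ge(1-o(1))e^{-t}.$$
*Under **U**, $\mathsf P\{\Delta^-\ge(1-\eta)g\}\to1$.*

*Proof.* We may pass to subsequences. If $t$ is bounded, then $z=o(w)$, and it is enough to treat $t=0$. So assume that $t=0$ or $t\to\infty$. In either case, the event $|\xi_{11}|\ge(1-\eta)\sqrt z$ has probability at least $e^{-t}$ for large $N$, by (1). Condition on any value of $\xi_{11}$ in this event. All the estimates below are uniform in this value.

*Step 1. Weights.* By homogeneity and uniform continuity, there is $q_0=q_0(\eta)>0$ with the following property. One can choose $q\in[q_0,1-q_0]$ and $\tau\le2\sqrt{w+z}$ so that the expression in (2) is at least $(1-\eta)\Phi(g,w,z)$. Put
$$\psi(m)=F(2\tau\sqrt w,g\sqrt{2m}),\qquad\Psi^2=\int_q^1\psi(m)^2dm.$$
Choose $q=m_0<m_1<\dots<m_{K-1}=1$ so that the integral of $\psi^2$ over each interval $[m_{j-1},m_j]$ equals $\Psi^2/(K-1)$. Set $x_0=\sqrt q$ and $x_j=\sqrt{m_j-m_{j-1}}$.

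The function $\psi$ is nondecreasing and $\psi(m)/\sqrt m$ is nonincreasing. Hence, for $j\geq1$,
$$x_j^2\le\frac1{q(K-1)},\qquad x_j\psi(m_j)\ge\frac{\Psi}{\sqrt{K-1}}.$$
The first bound implies that $\psi(m_{j-1})/\psi(m_j)\to1$ uniformly in $j$. Therefore
$$K^{-1/2}\sum_{j\ge1}x_j\psi(m_{j-1})\ge(1-o(1))\Psi. \tag{11}$$
Let $\theta_j$ attain the maximum in the definition of $\psi(m_{j-1})$.

*Step 2. Selection of columns.* Let $Y_l$ be the column $X_l$ without its first entry. Since fourth moments are uniformly bounded, we can fix $b$ so that
$$\mathsf E\langle R_1,y\rangle^2\mathbf 1\{|\langle R_1,y\rangle|\le b\}\ge1-\eta/2$$
for all unit vectors $y$. Consider all vectors
$$m_j^{-1/2}\sum_{i=0}^j\pm x_iY_{l_i},\qquad l_0<\dots<l_j\le N,\quad j<K.$$
There are $e^{O(H)}$ of them, and by Lemma 2.2 each violates (10) with probability at most $e^{-cn}$. Thus they all satisfy (10) with probability tending to one. By Chebyshev's inequality, also $|\|Y_1\|^2-n|\le\sqrt{nL}$ with probability tending to one.

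For convenience, extend $X$ to an infinite sequence of independent columns. Let $\omega_l\in\{-1,1\}$ be the sign of $\xi_{1l}$, and put $l_0=1$. Suppose that $l_0,\dots,l_{j-1}$ have been chosen, and write $V_{j-1}=\sum_{i<j}\omega_{l_i}x_iY_{l_i}$. Stop if $V_{j-1}/\sqrt{m_{j-1}}$ violates (10). Otherwise, let $l_j$ be the first $l>l_{j-1}$ such that
$$|\xi_{1l}|\ge(1-\eta)\sigma(\theta_jL)^{1/\alpha},\qquad\big|\|Y_l\|^2-n\big|\le C\sqrt{nL},$$
$$\omega_l\langle V_{j-1},Y_l\rangle\ge(1-\eta)\sqrt{2nm_{j-1}(1-\theta_j)L}.$$

The variable $\xi_{1l}$ is independent of $Y_l$, and (10) is invariant under a change of sign. By (1) and Lemma 3.6, each new column is accepted with conditional probability at least $e^{-(1-c)L}$. The expected number of inspected columns is therefore at most $1+Ke^{(1-c)L}=o(N)$. Hence, with probability tending to one, the procedure selects $K$ of the first $N$ columns without stopping early.

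*Step 3. The value attained.* Let $x$ be the unit vector with coordinate $\omega_{l_j}x_j$ in position $l_j$, for $0\le j<K$. Then $\langle R_1,x\rangle\ge(1-\eta)h$, where
$$h=\sqrt{qz}+\sqrt{w/K}\sum_{j\ge1}x_j\theta_j^{1/\alpha}.$$
The other rows contribute
$$\begin{aligned}\|V_{K-1}\|^2&=\sum_{j\geq0}x_j^2\|Y_{l_j}\|^2+2\sum_{j\ge1}x_j\omega_{l_j}\langle V_{j-1},Y_{l_j}\rangle\\&\ge n-o(g)+(1-\eta)\frac g{\sqrt K}\sum_{j\ge1}x_j\sqrt{2m_{j-1}(1-\theta_j)}.\end{aligned}$$
Here we used $\sqrt{nL}=g/(2\sqrt K)=o(g)$. The inequality $h^2\ge2\tau h-\tau^2$ and (11) give
$$Q(x)\ge(1-\eta)^2\big(2\tau\sqrt{qz}-\tau^2+(1-o(1))\Psi\big)-o(g)\ge\big((1-\eta)^3-o(1)\big)\Phi(g,w,z).$$
Since $\eta$ is arbitrary, the first assertion follows.

For the second assertion, use the same construction with $w=z=\tau=0$, $\theta_j=0$ and $\omega_l=1$. Do not inspect the first row, and replace $\langle V_{j-1},Y_l\rangle$ by its negative in the acceptance rule. With probability tending to one, we obtain $\|V_{K-1}\|^2\le n-((1-\eta)^2-o(1))g$. The first row is independent of the resulting vector, so its contribution is bounded in probability. □

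Apply Theorem 3.1 with $t=L$, for which $z=o(w)$, and Theorem 3.2 with $t=0$. This gives the limit theorem.

**Theorem 3.3.** *Assume **T**. If $K\to\infty$, $N/K\to\infty$ and $n/H\to\infty$, then, in probability,*
$$\frac{n\delta_K}{\Phi(g,w,0)}\to1,\qquad\frac{\Delta^+}{\Phi(g,w,0)}\to1,\qquad\frac{\Delta^-}g\to1.$$

Our last theorem is the sharp counterpart of [2, Theorem 3.2].

**Theorem 3.4.** *Let $N/K\to\infty$, $0<\varepsilon<1$ and $t\ge0$. Define $n_*$ in either of the following cases.*

(A) *If $K\to\infty$ and $t=o(H)$, with $\varepsilon$ allowed to vary, let $n_*$ be the unique positive solution of*
$$\Phi(2\sqrt{n_*H},w,z)=\varepsilon n_*.$$

(B) *If $\varepsilon$ is fixed, with $K\ge1$ and $t\ge0$ otherwise arbitrary, let*
$$n_*=\frac{\sigma^2}{\varepsilon}\Big((K-1)L^{2/\alpha}+(L+t)^{2/\alpha}\Big).$$

*Fix $\eta\in(0,1)$. If **U** holds and $n\ge(1+\eta)n_*$, then $\mathsf P\{\delta_K>\varepsilon\}\le e^{-t}$ for all large $N$. If **T** holds and $n\le(1-\eta)n_*$, then $\mathsf P\{\delta_K>\varepsilon\}\ge(1-o(1))e^{-t}$.*

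*Proof.* Put $Z=\sigma^2((K-1)L^{2/\alpha}+(L+t)^{2/\alpha})$, and note that $Z/(H+t)\to\infty$. Throughout the proof we pass to subsequences when needed.

*A bound from one row.* Assume **T** and $n=O(Z)$, and fix $\zeta\in(0,1)$. By (1), the first $\lfloor N/2\rfloor$ entries of $R_1$ include one of modulus at least $(1-\zeta)\sigma(L+t)^{1/\alpha}$ with probability at least
$$1-\exp\{-\tfrac13e^{cL}e^{-t}\}\ge(1-o(1))e^{-t}.$$
Independently, the number of remaining entries of modulus at least $(1-\zeta)\sigma L^{1/\alpha}$ is binomial with mean at least $Ke^{cL}/2$. It is therefore at least $K-1$ with probability tending to one.

Let $x$ be the unit vector proportional to $R_1$ on $K$ such entries. Given $R_1$, Chebyshev's inequality shows that the other rows contribute at least $n-1-\sqrt{nL}=n-o(Z)$ to $\|Xx\|^2$ with probability $1-o(1)$. Thus
$$\mathsf P\{\Delta^+\ge((1-\zeta)^2-o(1))Z\}\ge(1-o(1))e^{-t}. \tag{12}$$
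This proves the lower assertion in case (B).

*Case* (A). By Lemma 3.3, the continuous function $\phi(n)=\Phi(2\sqrt{nH},w,z)/n$ satisfies $\phi(\lambda n)\le\lambda^{-1/2}\phi(n)$ for $\lambda\ge1$. It decreases from infinity to zero, so $n_*$ is well defined. Moreover, $n_*\ge w/\varepsilon$, and hence $n_*/H\to\infty$.

The upper assertion now follows from Theorem 3.1. The lower assertion follows from Theorem 3.2 when $n/H\to\infty$. When $n=O(H)$, it follows from (12) with $t=0$, which shows that $\delta_K\to\infty$ in probability.

*The upper assertion in case* (B). Here $\kappa\to\infty$. If $K\to\infty$ and $t=o(H)$, then $Z\sim w+z$ and $g=o(n)$. Theorem 3.1 and the bound $\Phi\le g+w+z$ give the result.

In the remaining cases we first reduce the problem to $M(r,K)$. By Lemmas 2.2 and 3.5,
$$\max_{y\in\mathcal Y}\Big|\sum_i\chi(\langle R_i,y\rangle)^2-n\Big|\le n\kappa^{-1/4}$$
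outside an event of probability $2\exp\{2H-c\sqrt\kappa\,(H+t)\}=o(e^{-t})$. On the event of Lemma 3.5(iv), the rows removed by $\chi$ contribute at most $M(r,K)^2$. By (6),
$$n\delta_K\le(1+o(1))M(r,K)^2+o(n) \tag{13}$$
outside an event of probability $o(e^{-t})$. Fix $s>\sigma$.

Suppose that $K\to\infty$ and $H=O(t)$. Lemma 3.2 with $k=K$ gives
$$M(r,K)\le(s+o(1))t^{1/\alpha}+o(\sqrt n)$$
outside an event of probability $e^{-t}/2$. Since $\sigma^2t^{2/\alpha}\le Z$, the result follows from (13) when $s$ is close to $\sigma$.

Finally, suppose that $K$ is constant. We claim that
$$\sum_{j\in J}|\langle u,X_j\rangle/s|^\alpha\le L\#J+t$$
for all $(I,u)\in\mathcal U$ and all sets $J$ with $1\le\#J\le K$, outside an event of probability $o(e^{-t})$. Indeed, (3) bounds the failure probability by
$$\#\mathcal U\sum_{j=1}^K(CN)^je^{-(1+c)(jL+t)}\le e^{-t}e^{-c(L+t)+o(L+t)}.$$
Apply Lemma 2.3(ii) with $f(v)=v^{2/\alpha}$ and the sequence $(L+t,L,\dots,L)$. It gives
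$$(1-\gamma)^2M(r,K)^2\le(s/\sigma)^2Z.$$
Take $s$ close to $\sigma$ and $\gamma$ small, and use (13). □

*Remark 3.1.* In both cases, the values of $n_*$ for $t=0$ and $t=\sqrt L$ are asymptotically equal. So, under **T**, the probability of $\delta_K\le\varepsilon$ passes from zero to one at the value of $n_*$ for $t=0$. In case (A), Lemma 3.3 shows that this value is
$$n_*=\frac{4KL}{\varepsilon^2}\quad\text{if and only if}\quad\varepsilon\le\frac{4c_\alpha}{\sigma^2}L^{1-2/\alpha},$$
whereas
$$n_*\sim\frac{\sigma^2KL^{2/\alpha}}\varepsilon\quad\text{if}\quad\varepsilon L^{2/\alpha-1}\to\infty.$$
Formula (2) describes the whole transition between these two phases.

*Remark 3.2.* Assume **T**, let $\varepsilon\in(0,1)$ be fixed, and suppose that $N/K\to\infty$ and $n/(KL^{2/\alpha})\to\infty$. Case (B) with $t=(1\pm\eta)(\varepsilon n/\sigma^2)^{\alpha/2}$ gives
$$\ln\mathsf P\{\delta_K>\varepsilon\}\sim-(\varepsilon n/\sigma^2)^{\alpha/2}.$$
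The exponent in [2, Theorem 3.2] has order $n^{\alpha/4}$.

*Remark 3.3.* For $\alpha=1$ we have $F(a,b)=a+b^2/(4a)$ if $b<2a$, and $F(a,b)=b$ otherwise. Hence, for $w>0$,
$$\Phi(1,w,0)=\max_{v\ge0}\Big\{\sqrt{G(v)}-\frac v{4w}\Big\},\qquad G(v)=\begin{cases}1+\frac23v^2,&v\le\frac12,\\[2pt] v+\frac12+\frac1{12v},&v\ge\frac12.\end{cases}$$
Numerically, $c_1\approx0.84$. The Laplace distribution of variance one is covered with $\sigma^2=1/2$.

## 4. Concluding remarks

In the regimes considered, and under condition **T**, the leading behavior of the restricted isometry constant depends on the standardized law only through $\alpha$ and $\sigma$. Under condition **U**, the same formulas are upper bounds. They cannot be improved on that class, because laws satisfying **T** attain them.

We have not estimated the rates of convergence, and we have not treated $K$ proportional to $N$. When $\varepsilon\to0$, the exact threshold is established only for $K\to\infty$ and $t=o(K\ln(N/K))$.
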